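\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thr}{Theorem}[section]
\newtheorem{pr}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Markets and No-trade Regions Approximable by Networks of Two-Token Constant Function Market Makers with Gas Fees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine which markets and which no-trade regions can be approximated by networks of two-token pools with concave exchange curves when each activated pool costs a gas fee. Gas is paid in a traded num\'eraire, constant product pools are available, and any number of auxiliary tokens is allowed. If constant sum pools are also available, a small common gas fee suffices to approximate, on bounded sets, every closed set of multi-asset trades that contains zero and allows free disposal. This covers all continuous trade functions, convex or not. The number of pools is polynomial in the size of a circuit describing the market and in the inverse relative accuracy. With constant product pools alone, a generalized convexity survives: the net proceeds of a sale are convex in the reciprocals of the amounts sold, and for sales this is the only additional restriction. For these pools, a compact set of prices is an outer limit of no-trade regions if and only if it is closed under an explicit averaging operation on square roots of prices. In particular, every convex shape occurs in the limit of small regions. Our networks have arbitrarily small mispricing in each pool, but may contain cycles that would be profitable without gas. We show that such cycles cannot be avoided in general.
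\end{abstract}

\section{Introduction}

Trading in Decentralized Finance takes place mostly against liquidity pools run by Constant Function Market Makers (CFMMs). A pool with reserves $R$, fee parameter $\gamma$ and trade function $\varphi$ delivers a basket $x$ in return for a basket $y$ when
\begin{equation*}
\varphi(R+\gamma y-x)=\varphi(R).
\end{equation*}
The simplest pools hold two tokens and preserve the product or a weighted sum of their reserves. A trader combines many pools, often passing through tokens in which she has no interest. She therefore faces an aggregate market, namely the set of net trades that routing makes available.

Without fixed costs, this market is convex whenever the trade functions are concave. Angeris, Chitra, Evans and Boyd \cite{ACEB} used this to cast routing as a convex program and to express the absence of profitable trades by linear inequalities between prices. Efficient algorithms are given in \cite{DRCA}, and the composition and replication of convex market makers are studied in \cite{AEC,EH}.

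Each activated pool also costs a \emph{gas fee}, which makes routing a mixed-integer problem \cite{ACEB,XM}. Escudero, Lara and Sama \cite{ELS} studied this problem together with a second departure from convexity, the nonconvex trade functions of \cite{ELS1} (see also \cite{Cot}). They derived optimality and no-trade conditions, pool by pool, from the Karush-Kuhn-Tucker system of a continuous relaxation. Diamandis and Angeris \cite{DA} bounded the error of a convex relaxation by a Shapley-Folkman argument. These results describe relaxations. They do not say what the mixed-integer problem itself can produce. Which shapes can its no-trade region take? Does some generalized convexity survive the gas fees? Once gas is present, do nonconvex trade functions yield any new markets?

We answer these questions, up to arbitrarily small errors, for networks of two-token pools with concave exchange curves and unrestricted auxiliary tokens, in which gas is paid in a traded num\'eraire.

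\subsection*{Our contribution}

\begin{itemize}
\item We characterize the markets that can be approximated, for every scale-invariant family of pools that contains the constant product ones. They are the limits of unions of gas-free markets made of parallel routes and lump sums (Theorem \ref{th:markets}). A small gas fee, equal in all pools, suffices.

\item With constant sum and constant product pools, \emph{every} market can be approximated on bounded sets (Theorem \ref{th:universal}). The number of pools is polynomial in the size of a circuit describing the market and in the inverse relative accuracy. In this sense gas fees subsume nonconvex multi-asset trade functions.

\item For constant product pools alone we find a hidden convexity, valid for all networks and all gas fees: the optimal proceeds of a sale are convex in the reciprocals of the amounts sold. For sales this condition is also sufficient (Theorem \ref{th:cp}). Every smooth, strictly increasing, fee-free CFMM that trades the num\'eraire can be approximated on a fixed neighborhood of the zero trade.

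\item We characterize the compact outer limits of no-trade regions (Theorem \ref{th:regions}). For constant product pools they are the sets $K$ that contain a price vector $\pi'$ whenever some random vector $\pi$ with values in $K$ satisfies
\begin{equation}\label{eq:intro}
\Bigl(\sqrt{\pi'_k}-a\sqrt{\pi'_j}\Bigr)_+^2\le \mathbb{E}\bigl(\sqrt{\pi_k}-a\sqrt{\pi_j}\bigr)_+^2
\end{equation}
for all $a\ge0$ and all tokens $j\ne k$, the num\'eraire included. Every convex set of small diameter $d$ is then matched up to an error $O(d^2)$, and this order is optimal.
\end{itemize}

The representation of unions by binary variables is classical in disjunctive programming \cite{Bal,JL,LVZ}, where the modeler may link those variables by constraints. A routing problem has no such constraints: each pool is optional, gas is additive, and trades that share a pool can be recombined. Our main construction (Proposition \ref{pr:switch}) enforces the missing constraints through gas fees and rewards. For the passage to prices we use Edwards' duality for Jensen measures \cite{Edw}.

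\section{Preliminaries}

We write $s_+:=\max\{s,0\}$, $\one:=(1,\dots,1)$, $\mathbf e_j$ for the coordinate vectors, and $\mathbb B$ for the closed Euclidean unit ball. Inequalities between vectors hold componentwise.

A \emph{pool} on two tokens $u,v$ is given by its two \emph{exchange curves}: $h_{uv}(x)$ is the largest amount of $v$ obtained for at most $x$ units of $u$, and likewise for $h_{vu}$. We assume that each curve is concave, nondecreasing and bounded on $\R_+$, with
\begin{equation}\label{eq:curves}
h(0)=0,\qquad 0<h'(0)<\infty,\qquad h_{uv}'(0)\,h_{vu}'(0)\le1 .
\end{equation}
A constant product pool with reserves $R_u,R_v$ and fee parameter $\gamma$ has the curve
\begin{equation}\label{eq:cp}
g_{\alpha,\beta}(x):=\frac{x}{\alpha+\beta x},\qquad \alpha=\frac{R_u}{\gamma R_v},\quad \beta=\frac1{R_v}.
\end{equation}
Every pair $\alpha,\beta>0$ occurs, whatever the fee, and
\begin{equation}\label{eq:comp}
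g_{\alpha',\beta'}\circ g_{\alpha,\beta}=g_{\alpha'\alpha,\ \alpha'\beta+\beta'} .
\end{equation}
Constant sum pools, with arbitrary positive weights, give the curves $\Lambda\min\{x,y\}$ with $\Lambda,y>0$.

We fix $\gamma\in\,]0,1[$ and a \emph{catalogue} of pools, each of which may be placed on any pair of tokens. The catalogue contains all constant product pools with fee parameter $\gamma$. It is closed under \emph{scaling}, which replaces both curves $h$ of a pool by $s\,h(\cdot/s)$, $s>0$. A \emph{chain} is a finite composition of curves from the catalogue. If the catalogue consists of constant product pools, then by \eqref{eq:comp} the chains are the functions $g_{\alpha,\beta}$.

We say that the catalogue \emph{has limit orders} if for all $\Lambda,y,\eps>0$ some chain satisfies
\begin{equation}\label{eq:LO}
h(x)\le\Lambda\min\{x,y\}\ \text{ for all }x\ge0,\qquad h(y)\ge\Lambda y-\eps .
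\end{equation}
This holds if it contains the constant sum pools, or concentrated liquidity positions on arbitrarily narrow price ranges.

We will use the decomposition theorem for generalized flows \cite{GPT}. Let a finite directed multigraph have gains $r_e>0$ and a flow $x\ge0$. The balance of a node is the sum of $r_ex_e$ over its incoming arcs minus the sum of $x_e$ over its outgoing arcs. Call a node a source or a sink if its balance under $x$ is negative or positive, respectively. Then $x$ is a finite sum of nonnegative flows of the following kinds:
\begin{itemize}
\item[(I)] a flow on a simple path from a source to a sink, with zero balance at the other nodes;
\item[(II)] a flow on a cycle whose gains have product greater than one and on a possibly trivial path from it to a sink, with positive balance at that sink and zero balance elsewhere;
\item[(III)] a flow whose balance is nonpositive at the sources and zero elsewhere.
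\end{itemize}

\section{Markets Generated by Routing with Gas Fees}\label{sec:markets}

The tokens $0,1,\dots,n$ are called \emph{listed}, and token $0$ is the num\'eraire. A \emph{network} $\N$ is a finite family of pools from the catalogue, on the listed tokens and on finitely many \emph{auxiliary} tokens. Pool $i$ has a gas fee $q_i\ge0$, paid in token $0$.

A \emph{trade} specifies a set of active pools, and a direction and an input for each of them. Let $\Psi_v$ be the net amount of token $v$ that the trader receives. The trade is \emph{feasible} if $\Psi_v\ge0$ for every auxiliary token $v$, and its \emph{outcome} is
\begin{equation*}
\Bigl(\Psi_0-\sum_{i\text{ active}}q_i,\ \Psi_1,\dots,\Psi_n\Bigr)\in\R^{n+1}.
\end{equation*}
Let $T_\N$ be the set of vectors lying below the outcome of some feasible trade. This is the mixed-integer model of \cite{ACEB,ELS}, without bounds on the tendered baskets, for a trader who neither owns nor values the auxiliary tokens. The set $T_\N$ determines the optimal routing value for every nondecreasing utility of the outcome.

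A network is \emph{$\vartheta$-aligned} if there are positive prices $p$ of all its tokens, with $p_0=1$, such that
\begin{equation*}
p_v\,h_{uv}'(0)\le(1+\vartheta)\,p_u
\end{equation*}
for both directions of every pool. The case $\vartheta=0$ is the gas-free no-arbitrage condition of \cite{ACEB}.

\begin{defn}
A \emph{market} is a closed set $T\subseteq\R^{n+1}$ with $0\in T$ and $T-\R^{n+1}_+=T$. For arbitrary sets, write $T\subseteq_{C,\eps}T'$ if $\zeta-\eps\one\in T'$ for every $\zeta\in T\cap C$. A market $T$ is \emph{replicable} on an open set $\Omega\subseteq\R^{n+1}$ if for every compact $C\subseteq\Omega$ and every $\eps>0$ there is a network with
\begin{equation}\label{eq:rep}
T\subseteq_{C,\eps}T_\N\qquad\text{and}\qquad T_\N\subseteq_{C,\eps}T .
\end{equation}
\end{defn}

Our characterization uses objects that involve neither gas nor auxiliary tokens.

\begin{defn}
A \emph{direct market} $D=(c,E)$ consists of a lump sum $c\in\R\times\R^n_+$ and a finite family $E$ of \emph{links} $e=(j_e,k_e,h_e)$, where $j_e\neq k_e$ are listed tokens and $h_e$ is a chain. We put
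\begin{equation*}
T_D:=\Bigl\{c+\sum_{e\in E}\bigl(h_e(x_e)\,\mathbf e_{k_e}-x_e\,\mathbf e_{j_e}\bigr):\ x\ge0\Bigr\}-\R^{n+1}_+ .
\end{equation*}
\end{defn}

Since $c_0$ may be negative, $T_D$ need not contain the origin.

\subsection{Necessary Conditions}

\begin{pr}\label{pr:dec}
For every network $\N$ and every $\zeta\in T_\N$ there is a direct market $D=(c,E)$ with $\zeta\in T_D\subseteq T_\N$. Moreover:
\begin{itemize}
\item[$(a)$] If $\zeta_1,\dots,\zeta_n\le0$, we can take $c_1=\dots=c_n=0$ and $k_e=0$ for every link.
\item[$(b)$] If $\N$ is $0$-aligned with prices $p$, we can take $c_1=\dots=c_n=0$ and $p_{k_e}h_e(x)\le p_{j_e}x$ for every link and every $x\ge0$.
\end{itemize}
\end{pr}

\begin{proof}
Take a feasible trade whose outcome is at least $\zeta$. Regard each pool with input $x_i>0$ and curve $h_i$ as an arc of gain $h_i(x_i)/x_i$. The inputs form a generalized flow with balances $\Psi$, so all its sources are listed tokens. Decompose this flow, and keep only the components of kinds (I) and (II) that end at listed tokens. This does not decrease the balance of any listed token.

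If a kept component $P$ sends $x_i^P>0$ into pool $i$, assign to it the share $s_i^P:=x_i^P/x_i$ and the scaled curve $h_i^P:=s_i^Ph_i(\cdot/s_i^P)$. At the input $x^P_i$, this curve reproduces the output of $P$ on that arc. The shares of a pool add up to at most one. Hence concavity and $h_i(0)=0$ give
\begin{equation}\label{eq:share}
\sum_Ph_i^P(\xi^P)\le h_i\Bigl(\sum_P\xi^P\Bigr)\qquad\text{for all }\xi^P\ge0 .
\end{equation}

Each kept path becomes a link, whose chain is the composition of its scaled curves. Let $c$ be the total balance of the kept components of kind (II), minus the gas of the original trade in coordinate $0$. Then $\zeta\in T_D$. Given arbitrary inputs for the links, run each path with its new input and leave the components of kind (II) unchanged. By \eqref{eq:share}, the original pools supply all the required outputs. Thus $T_D\subseteq T_\N$.

For $(a)$, discard also the components that end at tokens $1,\dots,n$. The balance of such a sink $k$ becomes $0\ge\zeta_k$. For $(b)$, every curve and every scaled curve from $u$ to $v$ satisfies $p_vh(x)\le p_ux$. This inequality passes to chains, and it excludes components of kind (II).
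\end{proof}

\subsection{Sufficient Conditions}

We now show that gas fees can force the trader to choose among direct markets. Let $D_i=(c^i,E_i)$ be finitely many direct markets. Assign to each a nonempty set $J_i\subseteq\{1,\dots,L\}$ of \emph{tickets}. Call a set $I$ of indices \emph{admissible} if the sets $J_i$, $i\in I$, partition $\{1,\dots,L\}$, and put
\begin{equation}\label{eq:Tstar}
T^*:=(-\R^{n+1}_+)\ \cup\bigcup_{I\text{ admissible}}\ \sum_{i\in I}T_{D_i}.
\end{equation}
For $L=1$ this is the union of $-\R_+^{n+1}$ and the sets $T_{D_i}$.

For $\pi\in\R^n_{++}$ we always set $\pi_0:=1$ and write $\langle\pi,\zeta\rangle:=\sum_{j=0}^n\pi_j\zeta_j$. We denote the suprema of $\langle\pi,\cdot\rangle$ over $T_\N$, $T_D$ and $T^*$ by $W_\N(\pi)$, $W_D(\pi)$ and $W^*(\pi)$.

\begin{pr}\label{pr:switch}
Let $M\ge1$ and $\eps,\vartheta>0$. For every sufficiently small $q>0$ there is a $\vartheta$-aligned network $\N$, with gas fee $q$ in every pool, such that:
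\begin{itemize}
\item[$(a)$] $T^*-\eps\one\subseteq T_\N$;
\item[$(b)$] $\zeta-\eps\one\in T^*$ for every $\zeta\in T_\N$ with $\zeta_0\ge-M$;
\item[$(c)$] $W^*-\eps(1+nM)\le W_\N\le W^*$ on $]0,M]^n$.
\end{itemize}
Apart from the pools that make up the links of the $D_i$, the network uses only constant product pools with fee parameter $\gamma$.
\end{pr}

The idea is to place each link behind an expensive gate. A pool that saturates at a tiny input detects that the gate is open and pays a reward, without disturbing the trade. Rewards can be cashed only through an expensive exit. The fees are recovered exactly when the open gates and exits form an admissible choice.

\begin{proof}
We first build a \emph{diagram}, by which we mean a network of one-way arcs with individual fees. Feasible trades and outcomes are defined as before. We then replace each arc by a path of pools.

\medskip
\noindent\emph{Step 1: the diagram.} Put
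\begin{equation*}
B:=1+\sum_i\Bigl(\|c^i\|_1+\sum_{e\in E_i}\sup h_e\Bigr),\qquad G:=4MB .
\end{equation*}
For a small $\delta>0$, consider the constant product curves
\begin{equation*}
\iota(x):=\frac{x}{1+\delta x},\qquad\kappa(x):=\frac{x}{x+\delta^2}.
\end{equation*}
They satisfy $x-\delta x^2\le\iota(x)\le x$, $\kappa\le1$ and $\kappa(\delta)\ge1-\delta$.

Let $E_i^+$ consist of the links of $D_i$ and of one further element $e$, with $k_e:=k$, for each $k\ge1$ such that $c^i_k>0$. The auxiliary tokens are $\tau_0,\dots,\tau_L$, one token $v_i$ for each $i$, and one token $w_e$ for each $i$ and each $e\in E_i^+$. The arcs are as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Name & Arc & Curve & Fee\\ \hline
gate, $e\in E_i$ & $j_e\to w_e$ & $h_e\circ\iota$ & $G$\\
gate, $e\in E_i^+\setminus E_i$ & $0\to w_e$ & $c^i_{k_e}\kappa$ & $G$\\
delivery, $e\in E_i^+$ & $w_e\to k_e$ & $\iota$ & $0$\\
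sensor, $e\in E_i^+$ & $w_e\to v_i$ & $2G\kappa$ & $0$\\
entry & $0\to\tau_0$ & $\iota$ & $LG$\\
ticket, $1\le l\le L$ & $\tau_0\to\tau_l$ & $2G\kappa$ & $0$\\
transfer, $l\in J_i$ & $\tau_l\to v_i$ & $\iota$ & $0$\\
exit & $v_i\to0$ & $\iota$ & $G(|E_i^+|+|J_i|)-c_0^i$\\ \hline
\end{tabular}
\end{center}
All fees are nonnegative, because $J_i\ne\emptyset$ and $G\ge B$.

\medskip
\noindent\emph{Step 2: the diagram nearly attains $T^*$.} Let $I$ be admissible, and let $x_e$ be inputs for the links of $D_i$, $i\in I$. Activate the entry, the ticket arcs, and all arcs that belong to an index $i\in I$.

Tender $x_e+\sqrt\delta$ to the gate of each link and $\sqrt\delta$ to each other active gate. By \eqref{eq:curves}, every active gate then returns at least $\delta$ when $\delta$ is small. Send $\delta$ to its sensor and the rest to its delivery arc. Tender $2L\delta$ to the entry and send $\delta$ to each ticket arc. Send the output of ticket $l$ to the unique $v_i$ with $i\in I$ and $l\in J_i$. Finally, send all of each $v_i$ to its exit.

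As $\delta\to0$, the total output of the exits tends to $2G(L+\sum_{i\in I}|E_i^+|)$. The total fee equals this number minus $\sum_{i\in I}c^i_0$. Moreover, $h_e\circ\iota\to h_e$ uniformly on $\R_+$, since $h_e$ is bounded, continuous and nondecreasing. Hence we can fix $\delta$, independently of $I$ and $x$, so that every point of $T^*-\frac\eps2\one$ lies below a feasible outcome of the diagram.

\medskip
\noindent\emph{Step 3: every other choice is expensive.} Consider any feasible trade of the diagram, with outcome $\zeta'$. Let $I$ be the set of indices whose exit is active. Let $o_e,o\in\{0,1\}$ indicate whether gate $e$ and the entry are active. For $e\in E_i^+$, let $u_e\in\{0,1\}$ indicate whether $i\in I$. For a ticket $l$, let $U_l$ be the number of $i\in I$ with $l\in J_i$.

By feasibility, sensor $e$ returns at most $2Go_e$ and ticket $l$ returns at most $2Go$. Since $\iota(x)\le x$, the exits together return at most
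\begin{equation*}
2G\Bigl(\sum_eo_eu_e+\sum_lo\min\{U_l,1\}\Bigr).
\end{equation*}
The total fee is $G\sum_e(o_e+u_e)+G\sum_l(o+U_l)-\sum_{i\in I}c^i_0$. Therefore the output of the exits minus all fees is at most
\begin{equation}\label{eq:defect}
\sum_{i\in I}c_0^i-G\Delta,\qquad\text{where}\quad\Delta:=\sum_e|o_e-u_e|+\sum_l|o-U_l| .
\end{equation}

If $\Delta=0$ and $o=0$, then $I=\emptyset$ and no gate is active, so $\zeta'\le0$. If $\Delta=0$ and $o=1$, then $I$ is admissible and the active gates are those of the indices in $I$. A gate with input $x$ lets at most $h_e(x)$, or at most $c^i_{k_e}$, reach token $k_e$. So \eqref{eq:defect} gives $\zeta'\in\sum_{i\in I}T_{D_i}$. In both cases $\zeta'\in T^*$.

If $\Delta\ge1$, then $\zeta'_0\le B-G\le-3MB$ and $\sum_{k\ge1}(\zeta_k')_+\le B$. Consequently,
\begin{equation}\label{eq:bad}
\zeta_0'<-M\qquad\text{and}\qquad\langle\pi,\zeta'\rangle<0\ \text{ for all }\pi\in\,]0,M]^n .
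\end{equation}

\medskip
\noindent\emph{Step 4: from arcs to pools.} The diagram is now fixed. Let it have $m$ arcs, and let $S\ge1$ bound the slopes of their curves. Each curve has the form $h\circ g_{\alpha,\beta}$, where $h$ is a composition of $d\ge0$ curves from the catalogue. For $q\le1$, replace an arc of fee $F$ by a path of
\begin{equation*}
\ell:=\bigl\lceil F/q+q^{-1/2}\bigr\rceil
\end{equation*}
pools on new auxiliary tokens. The gas of this path lies in $[F+\sqrt q,\,F+2\sqrt q]$.

The last $d$ pools produce $h$. The first $\nu:=\ell-d$ are constant product pools with fee parameter $\gamma$, and $\nu\ge2$ for small $q$. Give the first $\nu-1$ of them the reserves $(R,R)$. By \eqref{eq:comp} their composition is $g_{\gamma^{1-\nu},\beta'}$, where $\beta'\to0$ as $R\to\infty$. Give pool number $\nu$ the parameters
\begin{equation*}
\alpha_\nu:=\alpha\gamma^{\nu-1},\qquad\beta_\nu:=\beta-\alpha_\nu\beta',
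\end{equation*}
with $R$ so large that $\beta_\nu\ge\beta/2$. The forward curve of the path is then exactly $h\circ g_{\alpha,\beta}$.

By \eqref{eq:cp}, pool number $\nu$ holds $\gamma\alpha_\nu/\beta_\nu\le2\gamma^\nu\alpha/\beta$ units of its input token. Each earlier pool returns at most what it receives. So a path used backwards returns at most $2\gamma^\nu\alpha/\beta$, whatever its input. Let $\lambda$ be the largest of these bounds. It decays exponentially in $q^{-1/2}$. Thus, for all small $q$,
\begin{equation}\label{eq:q}
mS^3\lambda\,(1+nM)<\sqrt q\le\frac{\eps}{4m}.
\end{equation}
Let $\N$ be the resulting network. A trade of the diagram can be executed in $\N$ at an extra cost of at most $2m\sqrt q\le\eps/2$. Together with Step 2 this proves $(a)$, and hence the first inequality in $(c)$.

\medskip
\noindent\emph{Step 5: the network offers nothing more.} Take a feasible trade of $\N$, with outcome $\zeta$. Each interior token of a path belongs to two pools only. So a path delivers a positive amount to one of its ends only if all its pools are active and directed towards that end. If no path delivers anything, then $\zeta\le0$.

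Otherwise, activate in the diagram the arcs whose paths deliver forwards, with the same inputs. Their fees are smaller than the gas paid in $\N$ by at least $\sqrt q$. Compared with the trade in $\N$, the balances of the tokens of the diagram fall by at most $m\lambda$ in total, because only backward deliveries are lost.

We restore feasibility by reducing the inputs of the arcs that leave auxiliary tokens of negative balance. We treat first $\tau_0$, then the tokens $\tau_l$ and $w_e$, and finally the tokens $v_i$. Each of these three stages multiplies the total shortfall by at most $S$. We obtain a feasible outcome $\zeta'$ of the diagram with
\begin{equation}\label{eq:dom}
\zeta\le\zeta'+mS^3\lambda\one-\sqrt q\,\mathbf e_0 .
\end{equation}
By \eqref{eq:q}, we have $\zeta_0\le\zeta_0'$, $\zeta-\eps\one\le\zeta'$, and $\langle\pi,\zeta\rangle<\langle\pi,\zeta'\rangle$ on $]0,M]^n$. By Step 3, either $\zeta'\in T^*$ or \eqref{eq:bad} holds. This proves $(b)$ and $(c)$.

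\medskip
\noindent\emph{Step 6: alignment.} Give price one to all tokens of the diagram. The initial slope $\Gamma>0$ of an arc does not depend on $q$. Choose the prices of the interior tokens of its path so that $p_vh'_{uv}(0)/p_u=\Gamma^{1/\ell}$ for each pool in the forward direction. By \eqref{eq:curves}, the ratio in the backward direction is at most $\Gamma^{-1/\ell}$. Both numbers tend to one as $q\to0$.
\end{proof}

Propositions \ref{pr:dec} and \ref{pr:switch} combine into the following characterization.

\begin{thr}\label{th:markets}
Let $T$ be a market and let $\Omega\subseteq\R^{n+1}$ be open. The following assertions are equivalent:
\begin{itemize}
\item[$(a)$] $T$ is replicable on $\Omega$.
\item[$(b)$] For every $\zeta\in T\cap\Omega$, every compact $C\subseteq\Omega$ and every $\eps>0$, there is a direct market $D$ with $\zeta-\eps\one\in T_D$ and $T_D\subseteq_{C,\eps}T$.
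\item[$(c)$] For every compact $C\subseteq\Omega$, all $\eps,\vartheta>0$ and every sufficiently small $q>0$, some $\vartheta$-aligned network with common gas fee $q$ satisfies \eqref{eq:rep}.
\end{itemize}
\end{thr}

\begin{proof}
$(a)\Rightarrow(b)$: Take a network for $C\cup\{\zeta\}$ and $\eps$, and apply Proposition \ref{pr:dec} to the point $\zeta-\eps\one\in T_\N$.

$(b)\Rightarrow(c)$: If $T\cap C=\emptyset$, the empty network works. Otherwise, decrease $\eps$ so that $C':=C-\eps\one\subseteq\Omega$. Choose a finite $\eps$-net $\{\zeta^i\}$ of $T\cap C$ in the maximum norm, and let $D_i$ be given by $(b)$ for $\zeta^i$, $C'$ and $\eps$. Apply Proposition \ref{pr:switch} with $L=1$ and $M\ge\max_{\zeta\in C}|\zeta_0|$. Its part $(a)$ gives $T\subseteq_{C,3\eps}T_\N$. If $\zeta\in T_\N\cap C$, its part $(b)$ gives $\zeta-\eps\one\in T^*\cap C'$, and so $\zeta-2\eps\one\in T$. It remains to replace $\eps$ by $\eps/3$.

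The implication $(c)\Rightarrow(a)$ is immediate.
\end{proof}

\subsection{Universality and Hidden Convexity}

We now evaluate condition $(b)$ for the two main catalogues.

\begin{thr}\label{th:universal}
\begin{itemize}
\item[$(a)$] If the catalogue has limit orders, then every market is replicable on $\R^{n+1}$.
\item[$(b)$] Let $T$ be a market, let $\eps>0$, and let $\rho=(2^b-1)\eps$ for an integer $b\ge1$. Suppose that a Boolean circuit with $s$ nodes of fan-in at most two, inputs included, decides whether $x-y\in T$ from the binary digits of $x/\eps$ and $y/\eps$, where $x,y\in\{0,\eps,\dots,\rho\}^{n+1}$. Then there is a network of constant product and constant sum pools, with fee parameter $\gamma$ and a common gas fee, that satisfies \eqref{eq:rep} on $C=[-\rho,\rho]^{n+1}$ with accuracy $2\eps$. Its number of pools is bounded by a polynomial in $s$ and $\rho/\eps$ that depends only on $\gamma$.
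\end{itemize}
\end{thr}

\begin{proof}
$(a)$: Given $\zeta\in T$, $C$ and $\eps$, put $y_j:=(-\zeta_j)_+$ for $j\ge1$. Let $D$ have the lump sum
\begin{equation*}
c:=\Bigl(\zeta_0-\Lambda\sum_jy_j,\ (\zeta_1)_+,\dots,(\zeta_n)_+\Bigr).
\end{equation*}
For each $j$ with $y_j>0$, add a link from $j$ to $0$ that satisfies \eqref{eq:LO} for $\Lambda$, $y_j$ and $\eps/n$. Then $\zeta-\eps\one\in T_D$. A point $\zeta'\in T_D$ obtained with inputs $\xi_j$ (zero if there is no link) satisfies
\begin{equation}\label{eq:short}
\zeta'_0\le\zeta_0-\Lambda\sum_{j\ge1}(y_j-\xi_j)_+,\qquad\zeta_j'\le\zeta_j+(y_j-\xi_j)\quad(j\ge1).
\end{equation}
The coordinate $\zeta'_0$ is bounded below on $C$. So, for large $\Lambda$, every $\zeta'\in T_D\cap C$ satisfies $\zeta'-\eps\one\le\zeta$. Theorem \ref{th:markets} applies.

$(b)$: After scaling the market, the pools and the gas fee, we may assume that $\eps=1$. We encode the circuit by an exact cover, in the usual way. There is one ticket for each node, and there are two tickets $(\omega,0)$ and $(\omega,1)$ for each wire $\omega$. There is one index $i$ for each value of an input node, and one for each assignment of values to the incoming wires of any other node. At the output node we keep only the accepting assignments.

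The set $J_i$ contains the ticket of its node. For each outgoing wire $\omega$ it contains $(\omega,a)$, where $a$ is the value of the node. For each incoming wire $\omega$ with assigned value $a$ it contains $(\omega,1-a)$. The admissible sets thus correspond to the accepting evaluations of the circuit.

Put $\Lambda:=2\rho+1$. The direct market $D_i$ is $(0,\emptyset)$ unless $i$ gives the value one to an input digit, say of weight $w$. For a digit of $x_j$, take the lump sum $w\mathbf e_j$. For a digit of $y_0$, take $-w\mathbf e_0$. For a digit of $y_j$ with $j\ge1$, take $-\Lambda w\mathbf e_0$ and a constant sum link from $j$ to $0$ with curve $\Lambda\min\{\cdot,w\}$.

For an accepted pair $(x,y)$, the corresponding sum in \eqref{eq:Tstar} contains $\zeta:=x-y\in T$. Each of its points $\zeta'$ satisfies \eqref{eq:short}, where $\xi_j$ is now the total input of token $j$. In particular, $\zeta'-\one\le\zeta$ whenever $\zeta'_0\ge-\rho-1$. Apply Proposition \ref{pr:switch} with $M=\rho$ and accuracy one. Its part $(b)$ gives $T_\N\subseteq_{C,2}T$. Rounding a point of $T\cap C$ down to the integer grid and using its part $(a)$ gives $T\subseteq_{C,2}T_\N$.

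It remains to count the pools. Since $n\le s$, the numbers $m$, $B$, $G$ and all fees of the diagram are polynomially bounded in $s$ and $\rho$. The weights satisfy $1\le w\le\rho$, and $h_e-h_e\circ\iota\le\Lambda\delta w^2$. So all losses in Step 2 are at most a polynomial times $\sqrt\delta$, and $1/\delta$ can be taken polynomial. Then $S$ is polynomial. Every arc has $d\le1$ and $\alpha/\beta\le1/\delta$, so $\lambda\le2\gamma^{q^{-1/2}-1}/\delta$. Hence \eqref{eq:q} holds with $1/q$ polynomial, and all path lengths $\ell$ are polynomial.
\end{proof}

\begin{remark}
Consider any instance of the mixed-integer problem in \cite{ELS} on the tokens $0,\dots,n$, with continuous trade functions, any number of tokens per pool, and gas measured in token $0$. Its outcomes form a compact set, which generates a market. By Theorem \ref{th:universal}, two-token constant product and constant sum pools with gas reproduce this market on any bounded set and to any accuracy. The network does not depend on the trader's utility.
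\end{remark}

Constant product pools alone are not universal. Define the \emph{payout} of a set $T$ by
\begin{equation*}
P_T(z):=\sup\{\zeta_0:\ (\zeta_0,z)\in T\},\qquad z\in\R^n .
\end{equation*}
Let $Z\subseteq\R^n$ be a product of open intervals. A finite function on $Z$ is \emph{reciprocally convex} if the following holds for every $z\in Z$. When the nonnegative coordinates of $z$ are held fixed and the others range over negative values, the function is jointly convex in the variables $t_j:=-1/z_j$. These variables are the reciprocals of the amounts sold.

\begin{thr}\label{th:cp}
Let the catalogue consist of constant product pools.
\begin{itemize}
\item[$(a)$] For every network, with arbitrary gas fees, $P_{T_\N}$ is reciprocally convex on $]-\infty,0[^n$.
\item[$(b)$] Let $T$ be a market whose payout is finite on a product $Z$ of open intervals. If $P_T$ is reciprocally convex on $Z$, then $T$ is replicable on $\R\times Z$. If $Z\subseteq\,]-\infty,0[^n$, then the converse holds as well.
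\end{itemize}
\end{thr}

\begin{proof}
$(a)$: The payout is finite on this orthant, since it is nonnegative there and the reserves are finite. Let $(\zeta_0,-y)\in T_\N$ with $y>0$, and apply Proposition \ref{pr:dec}$(a)$. Write the positive inputs of the links as $s_ey_{j_e}$, where the shares $s_e$ of each token add up to at most one. Keeping these shares, we obtain for every $t>0$ that
\begin{equation*}
P_{T_\N}(-1/t_1,\dots,-1/t_n)\ge c_0+\sum_e\frac1{\alpha_et_{j_e}/s_e+\beta_e}.
\end{equation*}
The right-hand side is convex in $t$, and it is at least $\zeta_0$ when $t_j=1/y_j$ for all $j$. So the payout is a supremum of convex functions of $t$.

$(b)$: We verify condition $(b)$ of Theorem \ref{th:markets}. Let $\zeta=(\zeta_0,z)\in T$ with $z\in Z$, and let $\eps$ be so small that $C-\eps\one\subseteq\R\times Z$. Put $J:=\{j:z_j<0\}$. The payout is convex and nonincreasing in $(t_j)_{j\in J}$, so it has a nonpositive subgradient. Thus there are $a\in\R$ and $b_j\ge0$ such that
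\begin{equation}\label{eq:minor}
P_T(z'')\ge a-\sum_{j\in J}\frac{b_j}{|z''_j|}
\end{equation}
for every $z''\in Z$ that is negative on $J$ and agrees with $z$ elsewhere, with equality at $z$.

For each $j\in J$ with $b_j>0$, take a link from $j$ to $0$ with the constant product curve
\begin{equation*}
h_j(x):=\frac{\Lambda x}{x+b_j/\Lambda}=\Lambda-\frac{b_j}{x+b_j/\Lambda},
\end{equation*}
where $\Lambda\ge b_j/\eps$ for all $j$. Let $c_k:=(z_k)_+$ for $k\ge1$, and let $c_0$ be $a$ minus $\Lambda$ times the number of links. The inputs $|z_j|$ show that $\zeta\in T_D$.

Let $(\zeta_0',z')\in T_D\cap C$. Then $z_k'\le z_k$ for $k\notin J$, $z_j'\le0$ for $j\in J$, and
\begin{equation*}
\zeta_0'\le a-\sum_{j\in J}\frac{b_j}{|z_j'|+\eps}.
\end{equation*}
Let $z''$ equal $z'-\eps\one$ on $J$ and $z$ elsewhere. By \eqref{eq:minor} and the closedness of $T$, we have $(\zeta_0',z'')\in T$. Hence $(\zeta_0',z')-\eps\one\in T$, as required.

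For the converse, take networks $\N_i$ that satisfy \eqref{eq:rep} for compact sets exhausting $\R\times Z$ and accuracies tending to zero. Put $\bar P:=\limsup_iP_{T_{\N_i}}$. For $z\in Z$ and $\theta>1$ close to one, \eqref{eq:rep} gives
\begin{equation*}
P_T(z/\theta)\le\bar P(z)\le P_T(\theta z).
\end{equation*}
So $\bar P$ is finite. By $(a)$ it is reciprocally convex, and therefore continuous. The same inequalities give $\bar P(z/\theta)\le P_T(z)\le\bar P(\theta z)$. Letting $\theta\to1$ yields $P_T=\bar P$.
\end{proof}

For purchases, that is, for $Z\subseteq\R^n_{++}$, reciprocal convexity imposes nothing. Near the zero trade it follows from smoothness.

\begin{cor}\label{cor:smooth}
Let $\varphi:\R^{n+1}_+\to\R$ be continuous and nondecreasing. Suppose that $\varphi$ is of class $C^2$ near $R>0$ and that $\nabla\varphi(R)>0$. Then there is an open cube $Z$ around the origin such that the fee-free market
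\begin{equation*}
T:=\{\zeta\le R:\ \varphi(R-\zeta)\ge\varphi(R)\}
\end{equation*}
is replicable on $\R\times Z$ by constant product pools.
\end{cor}

\begin{proof}
By monotonicity and the implicit function theorem, $P:=P_T$ is of class $C^2$ near zero, with $\partial_jP(0)<0$ for all $j$. Its Hessian in the variables $t_j=-1/z_j$, $j\in J$, is
\begin{equation*}
\operatorname{diag}(z_j^2)\Bigl[\nabla^2_{JJ}P+\operatorname{diag}\bigl(-2\,\partial_jP/|z_j|\bigr)\Bigr]\operatorname{diag}(z_j^2).
\end{equation*}
On a small cube, the positive diagonal term dominates the bounded matrix $\nabla^2_{JJ}P$. So Theorem \ref{th:cp}$(b)$ applies.
\end{proof}

The cube depends on $\varphi$ and $R$, but not on the accuracy. The corollary covers the quasi-arithmetic mean used as a nonconvex example in \cite{ELS}.

\section{Characterization of the No-trade Regions}\label{sec:regions}

A trader with private prices $\pi$ earns $W_\N(\pi)\ge0$ from optimal routing. The function $W_\N$ is finite and convex.

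\begin{defn}
The \emph{no-trade region} of $\N$ is the convex set
\begin{equation*}
K_\N:=\{\pi\in\R^n_{++}:\ W_\N(\pi)=0\}.
\end{equation*}
A nonempty compact set $K\subseteq\R^n_{++}$ is \emph{realizable} if for every $\eps>0$ there is a network with $K\subseteq K_\N\subseteq K+\eps\mathbb B$.
\end{defn}

The profit offered by a link $e=(j,k,h)$ is
\begin{equation*}
\sigma_e(\pi):=\sup_{x\ge0}\,\bigl(\pi_kh(x)-\pi_jx\bigr),
\end{equation*}
and $W_D(\pi)=\langle\pi,c\rangle+\sum_e\sigma_e(\pi)$. Chains are closed under scaling. Hence the functions $W_D$ form a convex cone $\F$ of continuous functions, which contains all real constants.

For $\pi'\in\R^n_{++}$ and a probability measure $\mu$ with compact support in $\R^n_{++}$, we write $\pi'\prec\mu$ if
\begin{equation}\label{eq:order}
\pi_k'\le\int\pi_k\,d\mu\ \text{ for all }k,\qquad\sigma_e(\pi')\le\int\sigma_e\,d\mu\ \text{ for all links }e .
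\end{equation}
Equivalently, $f(\pi')\le\int f\,d\mu$ for every $f\in\F$. For the two main catalogues this relation is explicit:
\begin{itemize}
\item[$(i)$] For $h=g_{\alpha,\beta}$, maximization gives $\sigma_e(\pi)=\beta^{-1}(\sqrt{\pi_k}-\sqrt{\alpha\pi_j})_+^2$. So, for constant product pools, $\pi'\prec\mu$ is exactly condition \eqref{eq:intro}, with $\pi$ distributed according to $\mu$.
\item[$(ii)$] If the catalogue has limit orders, then $\pi'\prec\mu$ if and only if $\pi'$ is the mean of $\mu$. Indeed, take a link from $j$ to $0$ as in \eqref{eq:LO}, with $y=1$ and $\Lambda$ above all prices involved. Its profit lies within $\eps$ of $\Lambda-\pi_j$, so \eqref{eq:order} forces $\pi'_j\ge\int\pi_j\,d\mu$. The converse is Jensen's inequality.
\end{itemize}

The next result is a form of Edwards' theorem \cite{Edw}. We include its short proof.

\begin{pr}\label{pr:sep}
Let $Y\subseteq\R^n_{++}$ be nonempty and compact, let $V:Y\to\R$ be continuous, and let $\pi'\in\R^n_{++}$. Then either some $f\in\F$ satisfies $f(\pi')=0$ and $f<V$ on $Y$, or some probability measure $\mu$ on $Y$ satisfies $\pi'\prec\mu$ and $\int V\,d\mu\le0$.
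\end{pr}

\begin{proof}
Suppose that the first alternative fails. Then the convex cone $\{(f-f(\pi'))|_Y:f\in\F\}$ is disjoint from the open convex set $\{g\in C(Y):g<V\}$. Separate them by a nonzero measure $\mu$ that takes the larger values on the cone. The open set is stable under subtraction of nonnegative functions, so $\mu\ge0$, and we normalize $\mu$ to a probability measure. Since $\mu$ is bounded below on the cone, its infimum there is zero. This means that $\pi'\prec\mu$, and it implies $\int V\,d\mu\le0$.
\end{proof}

\begin{thr}\label{th:regions}
\begin{itemize}
\item[$(a)$] Let $X\subseteq\R^n_{++}$ be nonempty and compact. A continuous function $W:X\to\R_+$ is a uniform limit of functions $W_\N$ if and only if $W(\pi')\le\int W\,d\mu$ whenever $\pi'\in X$, $\mu$ is supported in $X$, and $\pi'\prec\mu$.
\item[$(b)$] A nonempty compact set $K\subseteq\R^n_{++}$ is realizable if and only if
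\begin{equation}\label{eq:closed}
\operatorname{supp}\mu\subseteq K,\quad\pi'\prec\mu\quad\Longrightarrow\quad\pi'\in K .
\end{equation}
In that case, for any prescribed $q,\vartheta>0$, the networks can be chosen $\vartheta$-aligned and with common gas fee $q$.
\end{itemize}
\end{thr}

\begin{proof}
By Proposition \ref{pr:dec}, $W_\N$ is a supremum of members of $\F$. Hence $W_\N(\pi')\le\int W_\N\,d\mu$ whenever $\pi'\prec\mu$. This inequality passes to uniform limits, which proves necessity in $(a)$. If $\mu$ is supported in $K\subseteq K_\N$, it gives $\pi'\in K_\N\subseteq K+\eps\mathbb B$. Letting $\eps\to0$ proves necessity in $(b)$.

For sufficiency in $(a)$, fix $\eps>0$ and $\pi'\in X$. Apply Proposition \ref{pr:sep} with $Y=X$ and $V=W-W(\pi')+\eps$. The hypothesis excludes the second alternative. After adding a constant, we obtain $f\in\F$ with $f<W$ on $X$ and $f(\pi')=W(\pi')-\eps$. By compactness, finitely many such functions $f_i=W_{D_i}$ satisfy
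\begin{equation*}
W-2\eps\le\max\{0,\max_if_i\}\le W\qquad\text{on }X .
\end{equation*}
The middle term is the function $W^*$ for $L=1$. Proposition \ref{pr:switch}$(c)$, with $X\subseteq\,]0,M]^n$, completes the argument.

For sufficiency in $(b)$, let $\eps$ be so small that $K+\eps\mathbb B\subseteq\R^n_{++}$. Let $\Sigma$ be the compact set of points at distance exactly $\eps$ from $K$. For $\pi'\in\Sigma$, apply Proposition \ref{pr:sep} with $Y=K$ and $V=0$. Condition \eqref{eq:closed} excludes the second alternative. After adding a small constant, we obtain $f\in\F$ that is negative on $K$ and positive at $\pi'$.

Finitely many such functions give, for $L=1$, a function $W^*$ that vanishes on $K$ and has a positive minimum on $\Sigma$. Apply Proposition \ref{pr:switch}$(c)$ with large $M$ and a sufficiently small error. Then $W_\N=0$ on $K$ and $W_\N>0$ on $\Sigma$. Since $K_\N$ is convex, it follows that $K\subseteq K_\N\subseteq K+\eps\mathbb B$.

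Finally, scaling all pools and the gas fee by the same factor changes neither $K_\N$ nor the alignment. So the gas fee can be prescribed.
\end{proof}

\begin{remark}
The no-trade condition of \cite{ELS} asks that the zero trade be the unique optimum. The networks just constructed have this property on $K$. Indeed, by Step 5 of the proof of Proposition \ref{pr:switch}, every trade that activates a pool has strictly negative value there.
\end{remark}

\begin{cor}\label{cor:shapes}
Let $K\subseteq\R^n_{++}$ be nonempty and compact. If the catalogue has limit orders, then $K$ is realizable if and only if it is convex. If the catalogue consists of constant product pools, then the following assertions hold:
\begin{itemize}
\item[$(a)$] If $K$ is realizable, then it is convex in the coordinates $(\pi_1^r,\dots,\pi_n^r)$ for every $r\in[\frac12,1]$.
\item[$(b)$] $K$ is realizable if, for every random vector $\pi$ with values in $K$, it contains the box
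\begin{equation}\label{eq:box}
\prod_{j=1}^n\bigl[(\mathbb E\sqrt{\pi_j})^2,\ \mathbb E\pi_j\bigr].
\end{equation}
\item[$(c)$] Let $K$ be convex, let $p\in K$, and put $p_*:=\min_{1\le j\le n}p_j$. If $K$ has diameter $d\in\,]0,p_*/5]$, then for all $q,\vartheta>0$ some $\vartheta$-aligned network with common gas fee $q$ satisfies
\begin{equation*}
K\subseteq K_\N\subseteq K+\frac{3d^2}{p_*}\,\mathbb B .
\end{equation*}
\end{itemize}
\end{cor}

\begin{proof}
The first statement follows from Theorem \ref{th:regions} and $(ii)$.

$(a)$: Put $s_j:=\pi_j^r$ and $\theta:=1/(2r)\in[\frac12,1]$. The function $f:=(s_k^\theta-as_j^\theta)_+^{1/\theta}$ has the epigraph
\begin{equation*}
\{(s,v):\ v\ge0,\ s_k\le(v^\theta+as_j^\theta)^{1/\theta}\},
\end{equation*}
which is convex because $\theta\le1$. Since $2\theta\ge1$, the function $(\sqrt{\pi_k}-a\sqrt{\pi_j})_+^2=f^{2\theta}$ is convex in $s$. So the vector $\pi'$ with $(\pi_j')^r=\mathbb E\pi_j^r$ satisfies \eqref{eq:intro}, and \eqref{eq:closed} applies.

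$(b)$: Suppose that \eqref{eq:intro} holds. Taking $a=0$ gives $\pi_k'\le\mathbb E\pi_k$. Taking $k=0$ and comparing the terms of first order as $a\downarrow0$ gives $\sqrt{\pi_j'}\ge\mathbb E\sqrt{\pi_j}$. Thus $\pi'$ lies in the box \eqref{eq:box}, and \eqref{eq:closed} follows.

$(c)$: We first show that a ball of radius $\varrho$, whose center $c$ satisfies $\min_jc_j\ge3\varrho/2$, has property \eqref{eq:closed}. Let $\pi$ be a random vector in the ball, with mean $\bar\pi$, and put $V:=\sum_j\operatorname{Var}\pi_j$. Then
\begin{equation*}
\|\bar\pi-c\|\le\sqrt{\varrho^2-V}\le\varrho-\frac V{2\varrho}.
\end{equation*}
Since $\pi_j\ge\varrho/2$, we have $\mathbb E\pi_j-(\mathbb E\sqrt{\pi_j})^2=\operatorname{Var}\sqrt{\pi_j}\le\operatorname{Var}(\pi_j)/(2\varrho)$. So every point of the box \eqref{eq:box} lies within $V/(2\varrho)$ of $\bar\pi$, and hence in the ball. The proof of $(b)$ now gives \eqref{eq:closed}.

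Take $\varrho:=2p_*/5$ and $\varrho':=\sqrt{\varrho^2-d^2}\ge d$. For a unit vector $u$, let $H:=\max_{\pi\in K}u\cdot(\pi-p)\in[0,d]$. Consider the ball of radius $\varrho$ with center $c:=p+(H-\varrho')u$. We have $\min_jc_j\ge p_*-\varrho=3\varrho/2$. For $\pi\in K$, the component of $\pi-c$ along $u$ lies in $[0,\varrho']$, and the orthogonal component has length at most $d$. So the ball contains $K$. In the direction $u$, it extends beyond $K$ by $\varrho-\varrho'\le d^2/\varrho$.

The intersection of these balls over all $u$ has property \eqref{eq:closed}, and it lies between $K$ and $K+\frac{5d^2}{2p_*}\mathbb B$. Apply Theorem \ref{th:regions}$(b)$ to it with $\eps=d^2/(2p_*)$.
\end{proof}

The tolerance $\vartheta$ may be as small as we wish. At $\vartheta=0$, however, a new restriction appears.

\begin{pr}\label{pr:aligned}
Let $\N$ be $0$-aligned, and let $p\in\R^n_{++}$ be the corresponding prices of the tokens $1,\dots,n$. If $\pi\in K_\N$, then the componentwise maximum and minimum of $\pi$ and $p$ belong to $K_\N$.
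\end{pr}

\begin{proof}
Let $\pi'$ be either of these vectors. Take a link $e=(j,k,h)$ with $p_kh(x)\le p_jx$, and suppose that $\pi_k'h(x)>\pi'_jx$. Then $\pi_k'/p_k>\pi_j'/p_j$. For the maximum, both ratios are at least one, so $\pi_k'=\pi_k$ and $\pi'_j\ge\pi_j$. For the minimum, both are at most one, so $\pi'_j=\pi_j$ and $\pi_k'\le\pi_k$. It follows that $\sigma_e(\pi')\le\sigma_e(\pi)$. Proposition \ref{pr:dec}$(b)$ then gives $W_\N(\pi')\le W_\N(\pi)=0$.
\end{proof}

\section{Interpretations and Examples}

The first example turns the hidden convexity into a test of routing quality. The second shows that Corollary \ref{cor:shapes}$(c)$ is sharp in two respects.

\begin{ex}
Let $n=1$, and let $V(y)$ be the optimal proceeds, net of gas, from selling at most $y$ units through any network of constant product pools. Theorem \ref{th:cp}$(a)$ gives
\begin{equation*}
V\Bigl(\frac{2yy'}{y+y'}\Bigr)\le\frac{V(y)+V(y')}2,\qquad\text{for instance}\quad V(3)\le\frac{V(2)+V(6)}2 .
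\end{equation*}
If three executable quotes for the same state of the network violate this inequality, then one of the two outer quotes is suboptimal. The test needs no knowledge of the pools or of the gas fees. By Theorem \ref{th:cp}$(b)$, every nonnegative nondecreasing function that is convex in $1/y$ can be approximated by such networks on compact subsets of $]0,\infty[$.

The limit order $V(y)=\min\{y,3\}$ fails the test. So does $V(y)=1-(1+y)^{-4}$, the curve of a fee-free geometric mean pool with weights $4/5$ and $1/5$. Both are concave, and neither can be replicated for all sales by constant product pools, whatever the gas fees. In contrast, the payout $V(y)=y^2$, which has increasing returns, can be replicated. The obstruction is thus a marginal price that falls too quickly.
\end{ex}

\begin{ex}
Let $n=2$, and let $K$ be the segment from $(1+s,1-s)$ to $(1-s,1+s)$, for a small $s>0$. We ask how closely a no-trade region that contains $K$ can fit it.

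If the catalogue has limit orders, the error can be arbitrarily small. With constant product pools, Corollary \ref{cor:shapes}$(c)$ gives an error $O(s^2)$. This order is optimal. Indeed, by the proof of Corollary \ref{cor:shapes}$(a)$, the region must contain the power mean of order $1/2$ of the two endpoints. Both coordinates of this point equal
\begin{equation*}
\tfrac12\bigl(1+\sqrt{1-s^2}\bigr)\le1-\tfrac14s^2,
\end{equation*}
whereas the coordinates of every point of $K$ add up to two.

Suppose now that the network is $0$-aligned with prices $p$, for any catalogue. One endpoint $\pi$ of $K$ satisfies $\|\pi-p\|_1\ge2s$. By Proposition \ref{pr:aligned}, the region contains two points whose coordinate sums differ by at least $2s$. One of them lies at distance at least $s/\sqrt2$ from $K$. So the error is of the same order as the diameter of $K$. Cycles that only gas makes unprofitable are therefore needed to obtain all convex shapes.
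\end{ex}

\section{Conclusions}

We have characterized the markets and the compact no-trade regions that networks of two-token pools with gas fees can approximate. Gas fees allow such a network to offer a choice among gas-free markets with lump-sum payments, and they allow nothing else. When limit orders are available, this produces every market and every compact convex set of positive prices. Any property that holds for all such networks and is stable under approximation therefore holds for arbitrary nonconvex markets too.

Constant product networks retain more structure. Their proceeds from sales are convex in reciprocal quantities, and their no-trade regions are closed under the averaging operation \eqref{eq:intro}. These properties hold for the mixed-integer problem itself, and they are exactly what can be said about sales and about compact outer limits of no-trade regions.

Our constructions use many auxiliary tokens, and they do not describe typical markets. Some growth is unavoidable, since $m$ pools with gas fee $q$ change any payout by at most $mq$. We leave open the exact characterization for networks with a bounded number of auxiliary tokens, and for networks that are free of arbitrage even without gas. For the latter, Proposition \ref{pr:aligned} gives one additional necessary condition.

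\end{document}
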